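\documentclass[10pt]{article}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\DLD}{\mathcal{D}_{\mathrm{LD}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\env}{env}
\DeclareMathOperator{\nnz}{nnz}

\title{When Can Fill Replace Low Rank?\\
Sparse Cholesky Preconditioners and the Log Determinant Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

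\begin{document}
\maketitle

\begin{abstract}
\noindent
Let $S$ be a Hermitian positive definite matrix of order $n$, and let $D_t$ be
the Bregman log determinant divergence between $S$ and its block diagonal part
with blocks of orders $t$ and $n-t$. We prove that for each fixed
$\varepsilon>0$, in the given ordering, $S$ has a triangular factor with
preconditioned condition number at most $1+\varepsilon$ and at most
$n^{o(1)}(n+\sum_t D_t)$ non-zeros. In particular, if the off-diagonal blocks of
$S$ have rank at most $r$, then $n^{1+o(1)}(1+r\log\kappa_2(S))$ non-zeros
suffice, even when the exact factor is dense. It also follows that an indefinite
low-rank correction of a sparse factorisation can be exchanged for fill, at a
price that is logarithmic in the size of the correction. For a fixed ordering
the bound is sharp in the worst case up to the factor $n^{o(1)}$. Reordering
cannot remove the dependence on size: we construct sparse, very ill-conditioned
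matrices whose zero fill incomplete Cholesky error has rank two, and for which
every triangular factor attaining a prescribed condition number has
$\Omega(n^2)$ non-zeros in every ordering. These are existence results, and we
do not give a fast algorithm.
\end{abstract}

{\small\textbf{\textit{Keywords---}} preconditioner, incomplete Cholesky
factorisation, rank-structured matrix, Bregman log determinant divergence.}

\section{Introduction}

We study preconditioners for the system
\[
Sx=b,
\]
where $S$ is an $n\times n$ Hermitian positive definite (HPD) matrix. Given a
sparse lower triangular $Q$ with $QQ^*\approx S$, Bock and Andersen \cite{BA}
consider
\begin{equation}\label{eq:P}
P=Q(I+W)Q^*,\qquad W=W^*,\quad I+W\succ0,\quad \rank W\le r,
\end{equation}
and find the $W$ that brings $P$ closest to $S$ in the following sense.

\begin{definition}
The Bregman log determinant divergence of two HPD matrices is
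\[
\DLD(X,Y)=\tr(XY^{-1})-\log\det(XY^{-1})-n .
\]
\end{definition}

The memory spent on $W$ could instead be spent on a denser triangular factor.
Whether a better factorisation can always make the low-rank term unnecessary is
left open in \cite{BA}. It is an instance of a broader question, since sparsity
and low rank are the two main sources of algebraic preconditioners: can the first
imitate the second? To make this independent of any dropping rule, we allow all
triangular factors.

\begin{definition}
A \emph{$K$-factor} of $S$ is an invertible lower triangular $G$ with
$\kappa_2(G^{-1}SG^{-*})\le K$. Its \emph{envelope} is
$\env(G)=\sum_j\big(1+\max\{i:G_{ij}\ne0\}-j\big)$, which is at least its number
of non-zeros $\nnz(G)$.
\end{definition}

A \emph{cut} $t\in\{1,\dots,n-1\}$ partitions a matrix into blocks, the leading
one being $t\times t$. Put
\begin{equation}\label{eq:Dt}
D_t=\DLD(S,S_{11}\oplus S_{22})=\log\frac{\det S_{11}\det S_{22}}{\det S}.
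\end{equation}
Our main contribution is that these divergences control fill. For every fixed
$\varepsilon>0$, every HPD matrix has a $(1+\varepsilon)$-factor with
\begin{equation}\label{eq:intro}
\env(G)\le n^{o(1)}\Big(n+\sum_t D_t\Big).
\end{equation}
We assume no sparsity, diagonal dominance or decay of entries. If $S_{21}$ has
rank $r$, then $D_t\le r\log\kappa_2(S)$. Hence polynomially conditioned
matrices whose off-diagonal ranks are $n^{o(1)}$ have approximate Cholesky
factors of size $n^{1+o(1)}$.

Section~\ref{sec:compression} develops the main tool, which compresses a matrix
into few columns by a transformation that is both triangular and almost unitary.
Section~\ref{sec:main} proves \eqref{eq:intro} and applies it to rank-structured
matrices and to \eqref{eq:P}. Section~\ref{sec:sharp} shows that, in a fixed
ordering, \eqref{eq:intro} is sharp in the worst case up to $n^{o(1)}$, and that
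it fails when $\varepsilon$ is a small multiple of $1/\log n$.
Section~\ref{sec:separation} shows that a rank one correction of unrestricted
size can be worth a dense factor in every ordering. Section~\ref{sec:summary}
lists some remaining questions.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and logarithms are
natural. The letters $c,C$ and the notation $O(\cdot)$ refer to positive absolute
constants. We write $\Pi_\cF$ for the projector onto a set $\cF$ of coordinates
and $\Pi_t$ for the projector onto the coordinates $i>t$, so that $\Pi_0=I$.

\subsection{Related work}

Low-rank corrections of approximate factorisations are studied in
\cite{HM,BA0,BA}. Sparse spectrally accurate Cholesky factors are known for
diagonally dominant matrices \cite{LPS,KS} and for Green's matrices of elliptic
equations and their inverses \cite{SSO,SKO}, in specially chosen orderings.
Rank-structured solvers \cite{CGP,XX,spaND} compress off-diagonal blocks by
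unitary transformations. They yield products of structured matrices rather than a
sparse triangular factor in the original variables. We use the level-by-level
organisation of \cite{CGP} and a scaled truncation like that of \cite{XX}.
Closest in aim is the work of Kaminetz and Webber \cite{KW}, who identify a
partial pivoted Cholesky approximation plus a sparse inverse Cholesky
approximation of its residual with a single sparse inverse Cholesky
approximation. Their low-rank term comes from pivot columns, whereas ours is
arbitrary.

The idea behind Section~\ref{sec:compression} comes from operator theory.
N.~T.~Andersen \cite{And} proved that all continuous nests on a separable Hilbert
space are approximately unitarily equivalent. Arveson \cite{Arv83} approached
this through quasicentral approximate units \cite{Arv77}, and Davidson \cite{Dav}
obtained similarities close to unitaries. Theorem~\ref{thm:compress} is a
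quantitative, finite-dimensional relative of these results, in which random
sampling supplies a sparse copy of a subspace.

For exact elimination, quadratic fill in every ordering is classical \cite{LRT}.
Expander codes give lower bounds for preconditioning in sparse regression
\cite{KKMR}. Section~\ref{sec:separation} concerns approximate factors of a
matrix that is within rank one of having a sparse exact factor. It uses a linear
version of the tree codes of Schulman \cite{Sch}.

\section{Compression problem}\label{sec:compression}

If $A$ has rank $r$, there is a unitary $Z$ such that $AZ$ has only $r$ non-zero
columns. Multiplying a Cholesky factor by such a $Z$ preserves its Gram matrix
but destroys triangularity. We therefore ask for a \emph{lower triangular} $Z$
that is merely within distance $\delta$ of a unitary matrix.

\begin{example}
Let $A=(1,\dots,1)$ have length $N$. The diagonal entries of an admissible $Z$
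have modulus at least $1-\delta$, so the rest of each column has norm at most
$2\sqrt\delta$. No single column can therefore change much. Nevertheless,
Theorem~\ref{thm:compress} below moves all but a bounded part of $A$, whose norm
is $\sqrt N$, into a number of columns of order $\log^2N$ for fixed $\delta$.
\end{example}

We use two published results.
\begin{itemize}
\item \emph{Arveson's distance formula} \cite{Arv75}. The spectral norm distance
from a square matrix $U$ to the lower triangular matrices is
$\max_t\|(I-\Pi_t)U\Pi_t\|$.
\item \emph{The matrix Bernstein inequality} \cite{Tro}. If $X_i$ are independent
Hermitian $N\times N$ matrices of mean zero, $\|X_i\|\le\mu$ and
$\|\sum_i\mathbb{E}X_i^2\|\le\sigma^2$, then
$\Pr(\|\sum_iX_i\|\ge x)\le2N\exp(-x^2/(2\sigma^2+2\mu x/3))$.
\end{itemize}
In this section square matrices have order $N$, projectors are orthogonal,
$0<\delta\le1/2$, and $[X,Y]=XY-YX$. We first enlarge a subspace so that it
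nearly contains all truncations of its vectors. The greedy procedure is
reminiscent of the sketch in \cite{Lib}.

\begin{lemma}\label{lem:cuts}
For every projector $R$ and $0<\zeta<1$ there is a projector $R'$ with
\[
\|(I-R')\Pi_tR\|\le2\zeta\quad(0\le t\le N),\qquad
R'_{ii}\le\zeta^{-4}R_{ii}\quad(1\le i\le N).
\]
\end{lemma}
\begin{proof}
Start with $J=0$. For $i=N,\dots,1$, copy row $i$ of $R$ into row $i$ of $J$,
which is still zero. Then, as long as $\|J\|>\zeta$, take a leading unit right
singular vector $u$ of $J$, record the pair $(y,u)$ with $y=Ju$, and replace $J$
by $J-yu^*=J(I-uu^*)$.

Let $Y$ have the recorded vectors $y$ as columns. A replacement reduces the
squared norm of row $i$ of $J$ by $|y_i|^2$, so $(YY^*)_{ii}\le R_{ii}$. It
reduces $J^*J$ by $\|y\|^2uu^*$, while the copied rows add $R^*R\preceq I$ in
total. Since $\|y\|>\zeta$, we get $\sum uu^*\preceq\zeta^{-2}I$. After row $t+1$
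has been processed we therefore have
\[
\Pi_tR=J+YB_t,\qquad\|J\|\le\zeta,\quad\|B_t\|\le\zeta^{-1},
\]
where the non-zero rows of $B_t$ are the $u^*$ recorded so far. Let $R'$ be the
spectral projector of $YY^*$ for the eigenvalues that are at least $\zeta^4$.
Then $\|(I-R')Y\|\le\zeta^2$ and $R'\preceq\zeta^{-4}YY^*$.
\end{proof}

\begin{lemma}\label{lem:central}
There is a number $1\le K_\delta\le\delta^{-C/\delta}$ such that for every
projector $R_0$ there is a matrix $0\preceq F\preceq I$ with
\[
\|(I-F)R_0\|=O(\delta),\qquad\max_t\|[F,\Pi_t]\|=O(\delta),\qquad
F_{ii}\le K_\delta(R_0)_{ii}.
\]
\end{lemma}
\begin{proof}
Put $q=\lceil1/\delta\rceil$ and $\zeta=\delta/q$. Define $R_{j+1}=R_j'$ by
Lemma~\ref{lem:cuts} and set $F=q^{-1}\sum_{j=1}^qR_j$. The diagonal bound holds
with $K_\delta=\zeta^{-4q}$. Taking $t=0$ in Lemma~\ref{lem:cuts} and using
induction gives $\|(I-R_j)R_0\|\le2j\zeta$, which proves the first bound.

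Fix $\Pi=\Pi_t$, write $\Delta_j=R_{j+1}-R_j$, and let $\approx$ mean equality up
to $O(\zeta)$ in norm. From $R_{j+1}R_j\approx R_j$ we obtain
$\Delta_jR_j\approx0$ and $\Delta_j^2\approx\Delta_j$. Thus
$\Delta_j\Pi R_{j-1}\approx\Delta_jR_j\Pi R_{j-1}\approx0$, and
\[
(I-R_j)\Pi R_j\approx\Delta_j\Pi R_j\approx\Delta_j\Pi\Delta_{j-1}.
\]
The commutator $[\Pi,R_j]$ is the left-hand side minus its adjoint. By the
Cauchy--Schwarz inequality and telescoping,
\[
\Big\|\sum_{j=1}^q\Delta_j\Pi\Delta_{j-1}\Big\|
\le\Big\|\sum_{j=0}^q\Delta_j^2\Big\|\le1+O(q\zeta).
\]
Hence $\|[\Pi,F]\|=O(1/q+\zeta)=O(\delta)$.
\end{proof}

Next we rotate a subspace onto a sampled copy of itself. The matrix $F$ switches
the rotation off so gradually that it almost commutes with every $\Pi_t$.

\begin{lemma}\label{lem:rotate}
If $\|H\|\le2$, there are a unitary $U$ and a set $\cF$ of at most
$\delta^{-C/\delta}\log(2N)\|H\|_F^2$ indices such that
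\[
\max_t\|[U,\Pi_t]\|=O(\delta),\qquad\|HU(I-\Pi_\cF)\|=O(\delta).
\]
\end{lemma}
\begin{proof}
Put $a=12\delta^{-4}\log(2N)$, let $\cH$ be the set of $i$ with
$\|He_i\|^2>\delta^4/(aK_\delta)$, and set $H'=H(I-\Pi_\cH)$. Let $R_0$ be the
spectral projector of $H'^*H'$ for the eigenvalues that are at least $\delta^2$.
Then $\|H'(I-R_0)\|\le\delta$ and $(R_0)_{ii}\le\delta^{-2}\|H'e_i\|^2$. Take $F$
from Lemma~\ref{lem:central}. Its rows and columns in $\cH$ vanish, and
\[
p_i:=aF_{ii}\le\delta^2,\qquad\sum_ip_i\le aK_\delta\delta^{-2}\|H\|_F^2 .
\]

Let $\Gamma$ be diagonal with independent entries, equal to $p_i^{-1/2}$ with
probability $p_i$ and to zero otherwise. The matrices
$(\Gamma_{ii}^2-1)F^{1/2}e_ie_i^*F^{1/2}$, $i>t$, satisfy the hypotheses of
Bernstein's inequality with $\mu=\sigma^2=1/a$. So, with probability at least
$1-2N^2(2N)^{-4}\ge7/8$,
\begin{equation}\label{eq:sample}
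\|F^{1/2}\Pi_t(\Gamma^2-I)F^{1/2}\|\le\delta^2\qquad(0\le t\le N).
\end{equation}
By Markov's inequality we can fix such a $\Gamma$ with at most $2\sum_ip_i$
non-zeros. Let $\cF$ consist of their indices together with $\cH$. It has the
stated size.

Inequality \eqref{eq:sample} for $t=0$ and the relation
$0\preceq\Gamma\preceq\delta\Gamma^2$ give
\begin{equation}\label{eq:three}
\|\Gamma F^{1/2}\|^2\le2,\qquad\|F^{1/2}\Gamma F^{1/2}\|\le2\delta,\qquad
\|F\Gamma^2F-F^2\|\le\delta^2 .
\end{equation}
If $\Pi$ is $\Pi_t$ or $I-\Pi_t$, it commutes with $\Gamma$, and
\eqref{eq:sample} gives
\[
\|\Gamma\Pi F(I-\Pi)\|^2\le\|\Pi F(I-\Pi)\|^2+2\delta^2=O(\delta^2).
\]
Therefore $\|\Gamma[F,\Pi_t]\|=O(\delta)$. Define
\[
X=\Gamma F-F\Gamma,\qquad U=\exp(-\pi X/2).
\]
As $X$ is skew-Hermitian, $U$ is unitary and
$\|[U,\Pi_t]\|\le\frac\pi2\|[X,\Pi_t]\|\le\pi\|\Gamma[F,\Pi_t]\|=O(\delta)$.

Let $Y_1=FR_0$ and $Y_2=\Gamma FR_0$. From \eqref{eq:three} and
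$FR_0=R_0+O(\delta)$,
\begin{align*}
XY_1&=\Gamma F^2R_0-F\Gamma FR_0=Y_2+O(\delta),\\
XY_2&=\Gamma F\Gamma FR_0-F\Gamma^2FR_0=-Y_1+O(\delta).
\end{align*}
The derivative of $s\mapsto e^{-sX}(Y_1\cos s+Y_2\sin s)$ is thus $O(\delta)$.
Integrating over $[0,\pi/2]$ gives $UY_2=R_0+O(\delta)$, or equivalently
$R_0U=R_0F\Gamma+O(\delta)$. Since $\Gamma(I-\Pi_\cF)=0$, we conclude that
$H'U(I-\Pi_\cF)=O(\delta)$. Finally, the rows of $X$ in $\cH$ vanish. Hence
$\Pi_\cH U=\Pi_\cH$ and $(H-H')U(I-\Pi_\cF)=0$.
\end{proof}

We can now solve the compression problem. Notice that the remainder does not grow
with $\|A\|$.

\begin{theorem}[Triangular compression]\label{thm:compress}
Let $A$ have $N$ columns and let $0<\delta\le1/2$. There are a lower triangular
$Z$ within distance $\delta$ of a unitary matrix and an index set $\cF$ such that
\[
\|AZ(I-\Pi_\cF)\|\le2,\qquad
\#\cF\le\delta^{-C/\delta}\log(2N)\,\log\det(I+A^*A).
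\]
\end{theorem}
\begin{proof}
Let $T$ be the lower triangular Cholesky factor of $(I+A^*A)^{-1}$. Then
$T^*T+(AT)^*AT=I$, so $\|T\|\le1$ and $\|AT\|\le1$. The matrix $H=I-T$ is lower
triangular, $\|H\|\le2$, and
\[
\|H\|_F^2\le2\sum_i(1-T_{ii})\le-2\sum_i\log T_{ii}=\log\det(I+A^*A).
\]
Take $U$ and $\cF$ from Lemma~\ref{lem:rotate}. By the distance formula there is
a lower triangular $Z_0=U+O(\delta)$. Set
\[
Z=Z_0-HZ_0(I-\Pi_\cF).
\]
This matrix is lower triangular and equals $U+O(\delta)$. Moreover,
$AZ(I-\Pi_\cF)=ATZ_0(I-\Pi_\cF)$ has norm at most $1+O(\delta)$. It remains to
run the argument with a small constant multiple of $\delta$.
\end{proof}

\section{A sparse factor from the log determinant divergence}\label{sec:main}

Let $S=LL^*$ be the Cholesky factorisation. For a cut $t$ put
$A_t=L_{22}^{-1}L_{21}$. Since $S_{22}=L_{22}(I+A_tA_t^*)L_{22}^*$, we have
$D_t=\sum_i\log(1+\sigma_i(A_t)^2)$. Small singular values will turn out not to
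matter, so we introduce
\[
r_t(\eta)=\#\{i:\sigma_i(A_t)>\eta\},\qquad
D_t(\eta)=\sum_{\sigma_i(A_t)>\eta}\log\big(1+\sigma_i(A_t)^2\big)\le D_t .
\]
The eigenvalues of $S_{22}$ and of the Schur complement $L_{22}L_{22}^*$ lie
between the extreme eigenvalues of $S$. Hence, for $0<\eta\le1$,
\begin{equation}\label{eq:rankdiv}
\tfrac12\eta^2r_t(\eta)\le D_t(\eta)\le r_t(\eta)\log\kappa_2(S),\qquad
r_t(\eta)\le\rank S_{21}.
\end{equation}

\begin{theorem}\label{thm:main}
There are absolute constants $c,C$ with the following property. Let $n\ge16$ and
$0<\varepsilon\le1$, and put
\[
\eta=\frac{c\,\varepsilon}{\log n},\qquad
\omega=\exp\Big(C\sqrt{\varepsilon^{-1}\log n\,\log\log n}\Big).
\]
Every HPD matrix of order $n$ has a $(1+\varepsilon)$-factor $G$ with
\begin{equation}\label{eq:main}
\env(G)\le\omega\Big(n+\sum_{t=1}^{n-1}D_t(\eta)\Big).
\end{equation}
Conversely, each of its $(1+\varepsilon)$-factors satisfies
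$\env(G)\ge n+\sum_tr_t(\varepsilon)$.
\end{theorem}

In view of \eqref{eq:rankdiv}, the two bounds determine the least envelope for
each individual matrix, up to a factor $\omega(1+\log\kappa_2(S))$ and a change
of the threshold by $O(\log n)$.

\begin{proof}
If $\varepsilon<\log\log n/\log n$, then $\omega\ge n$ for $C\ge1$ and we take
$G=L$. Otherwise set
\[
k=\Big\lceil\sqrt{\varepsilon\log n/\log\log n}\Big\rceil,\qquad
b=\lceil n^{1/k}\rceil,\qquad\delta=c\varepsilon/k,\qquad
\xi=c\varepsilon/\sqrt n .
\]

\emph{Step 1: removing weak couplings.} Let $p=\lceil\log_2n\rceil$ and
$a\in\{0,\dots,2^p-1\}$. For $\ell=0,\dots,p$, the cuts
$t\equiv a\pmod{2^\ell}$ divide $\{1,\dots,n\}$ into intervals of length at most
$2^\ell$. Together with the whole interval these form a binary tree whose leaves
are single indices.

Suppose a node $J$ is split at the cut $t$ into $J_1$ and $J_2$. By
triangularity, $L[J_2,J_2]^{-1}L[J_2,J_1]$ is a submatrix of $A_t$. It can
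therefore be written as $B_J+E_J$ with $\rank B_J\le r_t(\eta)$ and
$\|E_J\|\le\eta$. Put $Y_J=1$ at the leaves, and recursively
\[
Y_J=\begin{bmatrix}I&0\\-E_J&I\end{bmatrix}
\begin{bmatrix}Y_{J_1}&0\\0&Y_{J_2}\end{bmatrix}.
\]
Then
\[
L[J,J]\,Y_J=\begin{bmatrix}L[J_1,J_1]Y_{J_1}&0\\
L[J_2,J_2]B_JY_{J_1}&L[J_2,J_2]Y_{J_2}\end{bmatrix}.
\]
Let $Y$ be the matrix at the root and put $L'=LY$. Both $\|Y\|$ and $\|Y^{-1}\|$
are at most $(1+\eta)^{p+1}=1+O(c\varepsilon)\le2$.

Define $A_t'$ from $L'$ in the same way as $A_t$ from $L$. A node $J$ contributes
at most $\rank B_J$ to $\rank A'_t$ if it contains both $t$ and $t+1$, and
nothing otherwise. Thus
\[
\sum_t\rank A'_t\le\sum_{\ell=0}^p2^{\ell+1}
\sum_{t\equiv a\ (\mathrm{mod}\ 2^\ell)}r_t(\eta).
\]
The right-hand side has average $2(p+1)\sum_tr_t(\eta)$ over $a$. Fix an $a$ for
which it does not exceed this average. The identity
$A_t'=Y_{22}^{-1}(A_tY_{11}+Y_{21})$ gives
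$\sigma_i(A_t')\le4(1+\sigma_i(A_t))$. Summing over the non-zero singular values
of $A_t'$, we find
\[
\Lambda_t:=\log\det(I+4\xi^{-2}A_t'^*A_t')
\le O(\log n)\rank A'_t+D_t(\eta).
\]
With \eqref{eq:rankdiv} and $\varepsilon\ge1/\log n$, this yields
\begin{equation}\label{eq:Lambda}
\sum_t\Lambda_t\le(\log n)^{O(1)}\sum_tD_t(\eta).
\end{equation}

\emph{Step 2: compressing level by level.} Choose a new offset
$a\in\{0,\dots,b^k-1\}$. The cuts $t\equiv a\pmod{b^\ell}$ define the intervals
of level $\ell$, and these partitions are nested. Start with $Z=I$ and call all
columns \emph{active}. For $\ell=1,\dots,k$, treat each interval $J$ of level
$\ell$ as follows. Let $t$ be its last index and $\mathcal A$ its set of active
columns.
\begin{itemize}
\item If $t<n$, apply Theorem~\ref{thm:compress} to
$\xi^{-1}A_t'\,Z[\{1,\dots,t\},\mathcal A]$. Multiply the columns $\mathcal A$
of $Z$ on the right by the resulting triangular matrix. The columns in $\cF$
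remain active, and the others are \emph{retired at $t$}.
\item If $t=n$, retire all columns in $\mathcal A$ at $n$.
\end{itemize}
After level $k$, retire all remaining columns at $n$.

Retired columns are never changed again. The matrix $Z$ stays lower triangular,
and after level $\ell$ it is block diagonal with respect to that level. Its
singular values stay in $[(1-\delta)^k,(1+\delta)^k]$, so $\|Z\|\le2$ throughout.
The log determinant in an application at the cut $t$ is consequently at most
$\Lambda_t$.

Obtain $G$ from $L'Z$ by deleting, in each column, the entries below the row at
which that column was retired. A column of $Z$ retired at $t<n$ has the form
$(z,0)$ with $z\in\mathbb C^t$ and $\|A_t'z\|\le2\xi$. The deleted vector is
$(0,L'_{21}z)$, and $L'^{-1}$ maps it to $(0,A_t'z)$. Hence
\[
\|L'^{-1}G-Z\|\le2\xi\sqrt n=2c\varepsilon .
\]
All singular values of $L^{-1}G=YL'^{-1}G$ are therefore $1+O(c\varepsilon)$, and
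$G$ is a $(1+\varepsilon)$-factor if $c$ is small enough.

\emph{Step 3: counting.} A column retired at level $\ell$ contributes at most
$b^\ell$ to the envelope, where the final retirement counts as level $k+1$. The
columns retired at level $\ell+1$ were still active after level $\ell$. So
\[
\env(G)\le bn+\delta^{-C/\delta}\log(2n)\sum_{\ell=1}^kb^{\ell+1}
\sum_{t\equiv a\ (\mathrm{mod}\ b^\ell)}\Lambda_t .
\]
The double sum has average $kb\sum_t\Lambda_t$ over $a$. Each of $\log b$,
$\log k$, $\log\log n$ and $\delta^{-1}\log(1/\delta)$ is
$O(\sqrt{\varepsilon^{-1}\log n\log\log n})$. Together with \eqref{eq:Lambda},
this proves \eqref{eq:main}.

\emph{The converse.} Write a $(1+\varepsilon)$-factor as $G=LZ$, scaled so that
$I\preceq ZZ^*\preceq(1+\varepsilon)I$. At the cut $t$,
\[
G_{21}=L_{22}(A_t+Z_{21}Z_{11}^{-1})Z_{11},\qquad
\|Z_{21}Z_{11}^{-1}\|=\|(ZZ^*)_{21}((ZZ^*)_{11})^{-1}\|\le\varepsilon .
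\]
Thus $G_{21}$ has rank at least $r_t(\varepsilon)$, and at least that many
non-zero columns. The numbers of non-zero columns of $G_{21}$ sum over $t$ to
$\env(G)-n$.
\end{proof}

\subsection{Rank-structured matrices and low-rank corrections}

We keep $n$, $\varepsilon$ and $\omega$ as in Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:rank}
If $S$ is HPD and $\rank S_{21}\le r$ at every cut, then $S$ and $S^{-1}$ both
have $(1+\varepsilon)$-factors with envelope at most
$\omega n(1+r\log\kappa_2(S))$.
\end{corollary}
\begin{proof}
Combine \eqref{eq:rankdiv} and \eqref{eq:main}. Inversion preserves both the
condition number and the rank of the off-diagonal block.
\end{proof}

The hypothesis holds for banded and quasiseparable matrices. It also holds for
hierarchically off-diagonal low-rank and hierarchically semiseparable matrices on
balanced binary trees, with $r$ equal to the leaf size plus $O(\log n)$ times the
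block rank. We now return to \eqref{eq:P}.

\begin{corollary}\label{cor:absorb}
Let $Q$ be invertible and lower triangular with at most $s$ non-zeros per column.
Let $P=Q(I+W)Q^*$ be HPD, where $W$ has eigenvalues $\theta_i$ of either sign.
Then $P$ has a $(1+\varepsilon)$-factor $Q'$ with
\[
\nnz(Q')\le\omega sn\Big(1+\min\Big\{\sum_i|\log(1+\theta_i)|,\
\DLD(P,QQ^*)\Big\}\Big).
\]
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} to $M=I+W$ and put $Q'=QG$, so that
$\nnz(Q')\le s\nnz(G)$. For the matrix $M$ we have
$D_t=\log\det M_{22}+\log\det(M^{-1})_{22}$, which is at most
$\sum_i|\log(1+\theta_i)|$ by interlacing. Also,
$\DLD(P,QQ^*)=\DLD(M,I)=D_t+\DLD(M_{11}\oplus M_{22},I)\ge D_t$.
\end{proof}

\begin{remark}
Taking $P=S$ shows that the divergence of an incomplete factorisation bounds the
fill that it lacks. The corollary also bears on the control of inertia asked for
in \cite{BA}. Let $M=Q^{-1}SQ^{-*}$ have eigenvalues $\lambda_i$, choose
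$\tau>0$, and take $I+W=\min(M/\tau,I)$ in the spectral sense. Scale $Q'$ so that
$\tau P/(1+\varepsilon)\preceq Q'Q'^*\preceq\tau P$. Then $S-Q'Q'^*$ is positive
semi-definite, and the new preconditioned eigenvalues are within a factor
$1+\varepsilon$ of $\max(\lambda_i/\tau,1)$. The number of non-zeros is at most
$\omega sn(1+\sum_{\lambda_i<\tau}\log(\tau/\lambda_i))$.
\end{remark}

\section{On the sharpness of the bound}\label{sec:sharp}

Our lower bounds rest on a test for the pattern of a single column. For a real
positive definite $S$ and $\cP\subset\{j+1,\dots,n\}$, define
\[
\phi(j,\cP)=\min\{z^\top Sz: z\in\mathbb R^n,\ z_j=1,\ z_\cP=0\},\qquad
\phi(j)=\phi(j,\{j+1,\dots,n\}).
\]

\begin{lemma}\label{lem:pivot}
If $G$ is a real or complex $K$-factor of $S$ and $\cP_j=\{i>j:G_{ij}\ne0\}$, then
$\phi(j)\le K\phi(j,\cP_j)$.
\end{lemma}
\begin{proof}
Scale $G$ so that $GG^*\preceq S\preceq KGG^*$. If $z_j=1$ and $z_{\cP_j}=0$, then
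$z^\top Sz\ge|(G^*z)_j|^2=|G_{jj}|^2$. The vector
$z=\overline{G_{jj}}\,G^{-*}e_j$ has $z_j=1$, vanishes after $j$, and satisfies
$z^*Sz\le K|G_{jj}|^2$. Since $S$ is real, the same holds for its real part.
\end{proof}

\begin{proposition}\label{prop:sharp}
Let $n\ge4$ be even and keep the ordering fixed.
\begin{enumerate}
\item[(a)] For $K\ge1$ and $1\le m\le n/2$ there is a vector $v$ with
$1+\|v\|^2=2(4K)^m$ such that every $K$-factor of $I+vv^\top$ has at least
$mn/4$ non-zeros.
\item[(b)] There is a vector $v$ with $\|v\|^2=1+400n$ such that, for
$\varepsilon\le c/\log n$, every $(1+\varepsilon)$-factor of $I+vv^\top$ has at
least $n^2/16$ non-zeros.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Put $g=4K$. Let $v_j^2=g^j-g^{j-1}$ for $j\le m$, let $v_j^2=2g^m/n$ for
$j>n/2$, and let $v_j=0$ otherwise. Minimising over the free coordinates gives
\[
\phi(j,\cP)=1+\frac{v_j^2}{1+\sum_{i\notin\cP,\,i\ne j}v_i^2}.
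\]
For $j\le m$ we get $\phi(j)=4K$, whereas $\phi(j,\cP)\le3$ if $\#\cP<n/4$. Now
apply Lemma~\ref{lem:pivot}.

(b) Put $p=n/2$, $h=20\sqrt n$ and $u=p^{-1/2}(1,\dots,1)\in\mathbb R^p$. Let
$v=(u,hu)$ and $w=(0,u)$. Write the factor as $G=LZ$. Without changing its
pattern we may assume that $Z$ has positive diagonal and that $ZZ^*=I+\Delta$
with $0\preceq\Delta\preceq\varepsilon I$.

We recall why $\|Z-I\|=O(\varepsilon\log n)$ (cf.\ \cite{EM}). The Cholesky
factor $Z(s)$ of $I+s\Delta$ satisfies $\dot Z=Z\,\Phi(Z^{-1}\Delta Z^{-*})$,
where $\Phi$ keeps the strictly lower triangle and half the diagonal. Splitting
the triangle into dyadic blocks shows that $\Phi$ has norm $O(\log n)$, and we
integrate over $[0,1]$. For small $c$ we thus have $\|Z-I\|\le1/8$.

With $g_j=1+\sum_{i\le j}v_i^2$, the exact factor has entries
$L_{ij}=v_iv_j/\sqrt{g_jg_{j-1}}$ for $i>j$. So the first $p$ entries of
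$w^\top L$ are at least $h/(2\sqrt p)$. Also $\|w^\top L\|^2=1+h^2$, whence
$\|w^\top G-w^\top L\|^2\le h^2/32$. At least $p/2$ columns $x$ of $G$ therefore
satisfy $|w^\top x|\ge h/(4\sqrt p)>7$.

Since $xx^*\preceq2(I+vv^\top)$, we can write $x=\alpha v+e$ with $e\perp v$ and
$\|e\|\le\sqrt2$. If $x$ vanished on $p/2$ or more of the last $p$ coordinates, we
would have $|\alpha|h\le2$ and $|w^\top x|\le2+\sqrt2$. Hence each of these
columns has more than $p/2$ non-zeros.
\end{proof}

Both examples have off-diagonal rank one and $D_t\le\log(1+\|v\|^2)$. In (a),
$\sum_tD_t=O(mn)$ for bounded $K$, so \eqref{eq:main} is sharp up to $O(\omega)$
even if only non-zeros are counted. In (b), Theorem~\ref{thm:main} gives a factor
of size $n^{1+o(1)}$ as soon as $\varepsilon\log n/\log\log n\to\infty$. The
transition from dense to almost linear factors thus occurs at accuracy
$1/\log n$, up to a doubly logarithmic factor. The proof of (b) also shows that a
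sparse factor cannot satisfy $\|L^{-1}G-I\|\le1/8$, so the rotations of
Section~\ref{sec:compression} cannot be replaced by small perturbations.

\section{A low-rank correction that fill cannot replace}\label{sec:separation}

Proposition~\ref{prop:sharp} leaves open whether reordering could give a version
of Corollary~\ref{cor:absorb} that depends on the rank of $W$ alone. It cannot.

\begin{theorem}\label{thm:sep}
For all sufficiently large $n$ and every $K\ge1$ there are a real positive
definite $S$ with $O(\log^4n)$ non-zeros per row and an invertible lower
triangular $Q$ with $O(\log^2n)$ non-zeros per row and column, such that every
$K$-factor of every symmetric permutation of $S$ has at least $n^2/40000$
non-zeros. They can be chosen to have either one of the following properties:
\begin{enumerate}
\item[(i)] $S-QQ^\top$ has a single non-zero entry, which is positive and on the
diagonal;
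\item[(ii)] $Q$ is the zero fill incomplete Cholesky factor of $S$, and
$S-QQ^\top$ has two non-zero entries.
\end{enumerate}
\end{theorem}

In these cases \eqref{eq:P} can represent $S$ exactly with $r=1$ and $r=2$,
respectively. The matrices are very ill-conditioned. Indeed, for $K\ge2$,
Corollary~\ref{cor:absorb} forces $\sum_i|\log(1+\theta_i)|\ge n^{1-o(1)}$ in any
such example. We begin by reducing widely separated scales to linear algebra.

\begin{lemma}\label{lem:scales}
Let $M_1,\dots,M_{m+1}$ be real positive semi-definite matrices with positive
definite sum, and put $\cV_k=\bigcap_{l>k}\ker M_l$. Given $K$, the following
holds for all large $h$, every ordering, and every $K$-factor $G$ of
$\sum_lh^lM_l$ in that ordering. For each $k\le m$ with $\cV_k\ne\cV_{k-1}$ there
is a position $j(k)$, different for different $k$, such that
\begin{enumerate}
\item[(a)] $j(k)$ is the last non-zero position of some vector in $\cV_k$;
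\item[(b)] some real linear form supported in the pattern of column $j(k)$ of $G$
vanishes on $\cV_{k-1}$ but not on $\cV_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
The last non-zero positions of the non-zero vectors of a subspace form a set
whose size is its dimension. Choose $j=j(k)$ in this set for $\cV_k$ but not for
$\cV_{k-1}$. The affine space in the definition of $\phi(j)$ then misses
$\cV_{k-1}=\ker\sum_{l\ge k}M_l$. Hence $\phi(j)\ge a_1h^k$ for $h\ge1$, with
$a_1>0$ independent of $h$. If some $z\in\cV_{k-1}$ had $z_j=1$ and
$z_{\cP_j}=0$, we would have $\phi(j,\cP_j)\le a_2h^{k-1}$. There are finitely
many orderings and patterns, so $a_1$ and $a_2$ can be chosen uniformly. For
$h>Ka_2/a_1$, Lemma~\ref{lem:pivot} excludes such a $z$. On $\cV_{k-1}$, the
coordinate $z_j$ is thus a linear combination of the coordinates in $\cP_j$. The
difference of the two is the required form, since it is non-zero on the vector in
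(a).
\end{proof}

\subsection{The construction}

Let $N$ be the largest multiple of $32$ with $2N+3\le n$, and let $m=N/32$. We use
variables $x_1,\dots,x_N$ and $y_1,\dots,y_N$, put $y_0=0$, and define the linear
forms
\[
\rho_t=x_t+\sum_{i<t}a_{ti}x_i,\qquad\alpha_t=y_t-y_{t-1}-\beta_tx_t
\qquad(1\le t\le N).
\]
All coefficients are independent. Each $\beta_t$ is uniform on $[1,2]$. Each
$a_{ti}$ is uniform on $[1,2]$ with probability $\min\{1,1000\log N/(t-i)\}$, and
is zero otherwise. By Chernoff's bound, with probability $1-o(1)$ each form has
$O(\log^2N)$ terms and each variable occurs in $O(\log^2N)$ forms.

Call the indices $t_k=16k$, $1\le k\le m$, \emph{soft}, and all other indices
\emph{hard}. For case (i), let $S$ be the matrix of the quadratic form
\begin{equation}\label{eq:form}
\sum_{k=1}^mh^k\rho_{t_k}^2
+h^{m+1}\Big(\sum_{t\text{ hard}}\rho_t^2+\sum_t\alpha_t^2+y_N^2\Big).
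\end{equation}
In the ordering $y_N,\dots,y_1,x_N,\dots,x_1$, the weighted forms $\alpha_t$ and
$\rho_t$ are the columns of a lower triangular $Q$ with positive diagonal, and
$S-QQ^\top=h^{m+1}e_1e_1^\top$.

For case (ii), place three new variables $u,v,w$ first, and replace $y_N^2$ in
\eqref{eq:form} by
\begin{multline*}
(u+v+y_N)^2+(v+w-y_N)^2+w^2+(w-y_N)^2\\
=(u+v+y_N)^2+(v+w)^2+2(w-y_N)^2-2vy_N .
\end{multline*}
This vanishes only if $u=v=w=y_N=0$. The three squares on the second line supply
the first three columns of $Q$. Now $S$ and $QQ^\top$ differ only at the pair
$(v,y_N)$, where $S$ is zero. No other entry is lost to cancellation: the
$a_{ti}$ are non-negative, and each off-diagonal entry outside the $x$ block
comes from a single column of $Q$. So the pattern of $Q$ lies in that of $S$, and
$QQ^\top$ agrees with $S$ on the latter. These properties characterise the zero
fill incomplete Cholesky factor.

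In both cases we pad to order $n$ with uncoupled variables of weight $h^{m+1}$.
The sparsity claims follow, and it remains to prove the lower bound. Put
\[
\cC_k=\{x\in\mathbb R^N:\rho_t(x)=0\text{ for all hard $t$ and all $t=t_l$
with $l>k$}\},\qquad\dim\cC_k=k .
\]
For $k\le m$, the spaces of Lemma~\ref{lem:scales} are in both cases
\[
\cV_k=\{(x,y):x\in\cC_k,\ y_N=0,\ \alpha_t(x,y)=0\text{ for all }t\},
\]
with all additional variables equal to zero. We set these to zero from now on.
The conditions on $y$ determine it from $x$ and impose $\sum_t\beta_tx_t=0$. Thus,
almost surely, $\dim\cV_k=k-1$ for $1\le k\le m$.

\subsection{Properties of the random forms}

Let $x$ be a fixed vector with first non-zero index $t_0\le t$, and suppose that
at least half of its entries in $[t_0,t-1]$ are non-zero. Then
\begin{equation}\label{eq:hit}
\Pr(\rho_t(x)=0)\le N^{-500}.
\end{equation}
This is clear for $t_0=t$. Otherwise, the probability that $a_{ti}=0$ for all
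$i<t$ in the support of $x$ is at most $N^{-500}$, and outside this event
$\rho_t(x)$ has a continuous distribution.

\begin{lemma}\label{lem:tree}
With probability $1-o(1)$ over the hard forms, every non-zero $x\in\cC_m$, with
first non-zero index $t_0$, has at most $(t-t_0+1)/8$ zeros in $[t_0,t]$ for every
$t\ge t_0$. In that event, any two non-zero vectors of $\cC_m$ have intersecting
supports.
\end{lemma}
\begin{proof}
If $x$ violates the claim, take the least offending $t$. Let $Y$ be the set of
zeros of $x$ in $[t_0,t]$ and $\ell=t-t_0+1$. Then $t_0\notin Y$ and
$\#Y>\ell/8$, while $Y$ has density at most $1/8$ in every shorter interval
starting at $t_0$.

Fix a triple $(t_0,t,Y)$ with these properties, and reveal the hard forms in
increasing order. Let $V_\tau$ consist of the vectors supported in
$[t_0,\tau]\setminus Y$ that are annihilated by the hard forms with index at most
$\tau$. From $V_{\tau-1}$ to $V_\tau$, the dimension rises by one if $\tau$ is
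soft and outside $Y$. It is unchanged if $\tau$ is soft and in $Y$, or hard and
outside $Y$. If $\tau$ is hard and in $Y$, then
$V_\tau=V_{\tau-1}\cap\ker\rho_\tau$. Call an index of this last kind a
\emph{miss} if $V_\tau=V_{\tau-1}$ and this space contains a vector with support
exactly $[t_0,\tau-1]\setminus Y$. Given the earlier forms, a miss has probability
at most $N^{-500}$ by \eqref{eq:hit}.

If a violating $x$ has this triple, its truncations supply such vectors, and
$\dim V_t\ge1$. Every hard index in $Y$ is then a miss or lowers the dimension.
There are at most $\ell/16+1$ soft indices in $[t_0,t]$, so there are at least
$\#Y-\ell/16>\ell/16$ misses. A union bound over $t_0$, $\ell$, $Y$ and the set of
misses gives the failure probability
$N\sum_{\ell\ge1}4^\ell N^{-500\ell/16}=o(1)$.

Finally, the first non-zero index of a vector in $\cC_m$ is soft, and so is at
most $N/2$. Each non-zero vector therefore has at most $N/8$ zeros among its last
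$N/2$ entries.
\end{proof}

Let $\cV_k^i$ be defined like $\cV_k$, but without the equation $\alpha_i=0$.

\begin{lemma}\label{lem:generic}
Almost surely, the following hold for all $1\le k\le m$.
\begin{enumerate}
\item[(a)] If the vectors of $\cV_k^i$ supported in some coordinate set form a
line, spanned by $(x,y)$ with $x_i\ne0$, then $\alpha_i(x,y)\ne0$.
\item[(b)] Let $X$ consist of the vectors of $\cC_{k-1}$ that vanish on some
coordinate set. Let $J$ be a union of $p$ disjoint intervals, and suppose that no
non-zero vector of $X$ vanishes on $J$. If $\gamma$ is a non-zero constant on
each of these intervals and $\sum_{i\in J}\gamma_i\beta_ix_i=0$ for all
$x\in X$, then $p\ge\dim X$.
\end{enumerate}
\end{lemma}
\begin{proof}
Condition on all the forms $\rho_t$. There are finitely many choices of indices,
sets and intervals, so fix one. In (a), the line does not depend on $\beta_i$, and
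only one value of $\beta_i$ makes $\alpha_i$ vanish on it. In (b), the vector
$(\gamma_i\beta_i)_{i\in J}$ lies in a subspace of dimension $\#J-\dim X$ that
does not depend on $\beta$. Hence $(\beta_i)_{i\in J}$ lies in the image of a
smooth map of $p+\#J-\dim X$ parameters. This is a null set if $p<\dim X$.
\end{proof}

\subsection{Counting non-zeros in every ordering}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
Condition on hard forms that satisfy Lemma~\ref{lem:tree}, and on $\beta$. Fix an
ordering of the $2N$ variables. For $2\le k\le m$, choose a non-zero
$(x^k,y^k)\in\cV_k$ whose last non-zero position $j_k$ is as early as possible.

Let $i$ be in the support of $x^k$. By Lemma~\ref{lem:generic}(a), the vectors of
$\cV_k^i$ supported in the positions up to $j_k$ form a space of dimension at
least two. So we can choose a non-zero
\[
(x^{k,i},y^{k,i})\in\cV_k^i\quad\text{supported strictly before position }j_k .
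\]
Here $x^{k,i}\ne0$, since otherwise $y_0=y_N=0$ and the equations $\alpha_t=0$,
$t\ne i$, would force $y^{k,i}=0$. Call $k$ \emph{good} if
$\rho_{t_k}(x^{k,i})\ne0$ for every $i$ in the support of $x^k$.

These choices can be made using only the soft forms $\rho_{t_l}$ with $l>k$. As
$x^{k,i}\in\cC_k$, its first non-zero index is at most $t_k$. Reveal the soft
forms in decreasing order. By Lemma~\ref{lem:tree} and \eqref{eq:hit}, each $k$
fails to be good with conditional probability at most $N^{-499}$. The probability
that some ordering has at least $m/4$ failures is thus at most
\[
(2N)!\;2^m\,N^{-499m/4}\le(2N)^{2N}2^NN^{-3N}=o(1).
\]
Fix coefficients for which this does not happen and for which all the preceding
properties hold. Then choose $h$ by Lemma~\ref{lem:scales}.

Consider any ordering, a $K$-factor $G$, and a good $k$. Let $\psi$ be the form
that Lemma~\ref{lem:scales} provides in column $j(k)$. It is supported in
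positions at or after $j(k)\ge j_k$. Since
$\cV_{k-1}=\cV_k\cap\ker\rho_{t_k}$, we may scale $\psi$ so that it equals
$\rho_{t_k}$ on $\cV_k$. There are then real numbers $\gamma_i$ with
\begin{equation}\label{eq:multipliers}
\psi(x,y)-\rho_{t_k}(x)=\sum_i\gamma_i\alpha_i(x,y)
\qquad\text{whenever }x\in\cC_k,\ y_N=0 .
\end{equation}
Suppose that $\psi$ involves $s_x$ of the variables $x_i$ and $s_y$ of the
variables $y_i$. We evaluate \eqref{eq:multipliers} in three ways.

First, $\psi$ vanishes at $(x^{k,i},y^{k,i})$ because their supports are disjoint.
As $k$ is good, it follows that $\gamma_i\ne0$ for every $i$ in the support of
$x^k$. By Lemma~\ref{lem:tree}, no non-zero vector of $\cC_m$ vanishes on the
support $J$ of $\gamma$.

Second, taking $x=0$ and $y=e_i$ with $i<N$ shows that the coefficient of $y_i$ in
$\psi$ is $\gamma_i-\gamma_{i+1}$. Hence $J$ is a union of at most $s_y+1$
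intervals on each of which $\gamma$ is a non-zero constant.

Third, let $X$ consist of the vectors of $\cC_{k-1}$ that vanish on the $s_x$
variables used by $\psi$. Taking $x\in X$ and $y=0$ gives
$\sum_{i\in J}\gamma_i\beta_ix_i=0$. Lemma~\ref{lem:generic}(b) now yields
\[
s_y+1\ge\dim X\ge k-1-s_x .
\]
Column $j(k)$ of $G$ therefore has at least $k-2$ non-zeros. Fewer than $m/4$ of
the indices $k>m/2$ fail to be good, so
\[
\nnz(G)\ge\frac m4\Big(\frac m2-2\Big)=(1+o(1))\frac{n^2}{32768}.\qedhere
\]
\end{proof}

\section{Summary \& outlook}\label{sec:summary}

At any fixed accuracy, off-diagonal rank can be exchanged for fill at a rate of
$n^{o(1)}\log\kappa_2(S)$, and the log determinant divergences across the cuts
give a finer bound. For the preconditioners of \cite{BA}, this separates two
cases. If $Q$ has $n^{o(1)}$ non-zeros per column and the eigenvalues of $I+W$
and their reciprocals are polynomially bounded, a plain triangular factor does as
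well with $n^{o(1)}$ times the storage. Without a bound on those eigenvalues, even
a rank one term can be worth a dense factor in every ordering.

Our construction starts from the exact Cholesky factor, and its constants are far
too large for computation. It would be useful to obtain such factors directly
from a rank-structured representation. We also do not know whether $\omega$ can be
made polylogarithmic for fixed $\varepsilon$, or whether the dependence on the
size of the correction in Proposition~\ref{prop:sharp}(a) persists at the same
rate when reordering is allowed.

\begin{thebibliography}{99}\small
\bibitem{And} N.~T. Andersen, \emph{Compact perturbations of reflexive algebras},
J. Funct. Anal., 38 (1980), pp.~366--400.
\bibitem{Arv75} W.~Arveson, \emph{Interpolation problems in nest algebras},
J. Funct. Anal., 20 (1975), pp.~208--233.
\bibitem{Arv77} W.~Arveson, \emph{Notes on extensions of $C^*$-algebras},
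Duke Math. J., 44 (1977), pp.~329--355.
\bibitem{Arv83} W.~Arveson, \emph{Perturbation theory for groups and lattices},
J. Funct. Anal., 53 (1983), pp.~22--73.
\bibitem{BA0} A.~A. Bock and M.~S. Andersen, \emph{Preconditioner design via the
Bregman divergence}, arXiv:2304.12162, 2023.
\bibitem{BA} A.~A. Bock and M.~S. Andersen, \emph{A new matrix truncation method
for improving approximate factorisation preconditioners}, arXiv:2312.06417, 2023.
\bibitem{spaND} L.~Cambier, C.~Chen, E.~G. Boman, S.~Rajamanickam, R.~S. Tuminaro
and E.~Darve, \emph{An algebraic sparsified nested dissection algorithm using
low-rank approximations}, arXiv:1901.02971, 2019.
\bibitem{CGP} S.~Chandrasekaran, M.~Gu and T.~Pals, \emph{A fast ULV
decomposition solver for hierarchically semiseparable representations}, SIAM J.
Matrix Anal. Appl., 28 (2006), pp.~603--622.
\bibitem{Dav} K.~R. Davidson, \emph{Similarity and compact perturbations of nest
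algebras}, J. Reine Angew. Math., 348 (1984), pp.~72--87.
\bibitem{EM} A.~Edelman and W.~F. Mascarenhas, \emph{On Parlett's matrix norm
inequality for the Cholesky decomposition}, Numer. Linear Algebra Appl., 2
(1995), pp.~243--250.
\bibitem{HM} N.~J. Higham and T.~Mary, \emph{A new preconditioner that exploits
low-rank approximations to factorization error}, SIAM J. Sci. Comput., 41 (2019),
pp.~A59--A82.
\bibitem{KW} E.~Kaminetz and R.~J. Webber, \emph{Everything is Vecchia: unifying
low-rank and sparse inverse Cholesky approximations}, arXiv:2603.05709, 2026.
\bibitem{KKMR} J.~A. Kelner, F.~Koehler, R.~Meka and D.~Rohatgi, \emph{On the
power of preconditioning in sparse linear regression}, arXiv:2106.09207, 2021.
\bibitem{KS} R.~Kyng and S.~Sachdeva, \emph{Approximate Gaussian elimination for
Laplacians: fast, sparse, and simple}, in Proc. FOCS, 2016.
\bibitem{LPS} Y.~T. Lee, R.~Peng and D.~A. Spielman, \emph{Sparsified Cholesky
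solvers for SDD linear systems}, arXiv:1506.08204, 2015.
\bibitem{Lib} E.~Liberty, \emph{Simple and deterministic matrix sketching}, in
Proc. KDD, 2013.
\bibitem{LRT} R.~J. Lipton, D.~J. Rose and R.~E. Tarjan, \emph{Generalized nested
dissection}, SIAM J. Numer. Anal., 16 (1979), pp.~346--358.
\bibitem{SKO} F.~Sch\"afer, M.~Katzfuss and H.~Owhadi, \emph{Sparse Cholesky
factorization by Kullback--Leibler minimization}, arXiv:2004.14455, 2020.
\bibitem{SSO} F.~Sch\"afer, T.~J. Sullivan and H.~Owhadi, \emph{Compression,
inversion, and approximate PCA of dense kernel matrices at near-linear
computational complexity}, arXiv:1706.02205, 2017.
\bibitem{Sch} L.~J. Schulman, \emph{Coding for interactive communication}, IEEE
Trans. Inform. Theory, 42 (1996), pp.~1745--1756.
\bibitem{Tro} J.~A. Tropp, \emph{User-friendly tail bounds for sums of random
matrices}, Found. Comput. Math., 12 (2012), pp.~389--434.
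\bibitem{XX} J.~Xia and Z.~Xin, \emph{Effective and robust preconditioning of
general SPD matrices via structured incomplete factorization}, SIAM J. Matrix
Anal. Appl., 38 (2017), pp.~1298--1322.
\end{thebibliography}

\end{document}
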